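# The price of pivotal estimation in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a high-dimensional regression can be estimated at the Gaussian rate by a method that knows neither the noise scale nor the sparsity, if the errors are only independent, centered and of finite average variance. The answer is a property of the design that is unrelated to restricted eigenvalues. Under a growth condition on the sparsity, such a method exists if and only if the empirical $L_1$ and $L_2$ norms are equivalent on sparse combinations of the regressors. In general, ignorance of the scale adds one term to the error. We bound this term from above and below for every moment order, including infinite variance. On an orthogonal design with entries $\pm1$, any two of unknown scale, heteroscedasticity and skewness cost nothing, whereas the three together can raise the error of every adaptive estimator from $\sigma\sqrt{\log n/n}$ to $\sigma/\sqrt{\log n}$. The upper bounds are attained by a tournament based on clipped instruments. It allows collinear and unbounded regressors, and it has a polynomial-time version under the usual design conditions. As an application, we show that adaptation to smoothness is impossible when the average variance is only known to be finite.

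## 1. Introduction

The subject of this paper is the nonparametric regression model

$$y_i=f(z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with fixed covariates $z_i$ and independent centered errors, whose laws may depend on $z_i$ in any way. The vector $f=(f(z_i))_{i\le n}$ is approximated with a dictionary $x_i=P(z_i)\in\mathbb R^p$, where $p$ may exceed $n$. With $X$ the design matrix, let

$$c_s=\min_{\|\beta\|_0\le s}\|f-X\beta\|_{2,n},\qquad \sigma_q=\Big(\frac1n\sum_{i=1}^n\mathrm E|\varepsilon_i|^q\Big)^{1/q}$$

be the approximation error and the noise scale. The benchmark is the oracle inequality

$$\|\hat f-f\|_{2,n}\le L\min_{0\le s\le\bar s}\Big\{c_s+\sigma_2\sqrt{\frac{1+s\log(p\vee n)}{n}}\Big\},\tag{1.2}$$

required to hold with probability $3/4$, say. We call an estimator *pivotal* if it uses no information about the scale. For i.i.d. Gaussian errors, a pivotal estimator satisfies (1.2) on every design when $\bar s\log(p\vee n)$ is a small multiple of $n$ [2]. In that model, adaptation to both scale and sparsity fails only beyond this range [25].

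Belloni, Chernozhukov and Wang [3] introduced a square-root Lasso that deals at once with unknown scale, heteroscedasticity and non-Gaussian errors. Their basic model assumes only that $\sigma_2$ is finite. Their rates, however, use either symmetric errors or a bound on $\sigma_q/\sigma_2$ for some $q>4$, together with eigenvalue-type conditions on the design. This leaves open whether the three difficulties can be overcome together in the basic model, and on which designs.

Much has since been learned about heavy tails. Tournament methods give Gaussian-type rates under norm equivalence and a bound on the variance of the noise multiplied by the regressors [11, 14]. Huber regression covers infinite variance when it is tuned to the moments [20]. Pivotal procedures are available for the sequence model with i.i.d. errors [7] and for light-tailed random designs [17]. Tajdini et al. [21] adapt to an unknown conditional moment and scale in linear regression, under a fourth-moment comparison for a random design. Li and Neykov [13] obtain minimax rates under conditional moment assumptions. To our knowledge, no earlier work gives a design condition that is necessary for (1.2), or exhibits a polynomial cost of an unknown scale in the range $\bar s\log p\ll n$.

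The first contribution is such a characterization. Let $\Lambda_k$ be the largest ratio $\|X\delta\|_{2,n}/\|X\delta\|_{1,n}$ over $k$-sparse $\delta$. Under a growth condition, the smallest constant $L$ attainable in (1.2) lies between $c\Lambda_{\bar s}$ and $C\Lambda_{2\bar s}$ (Theorem 3). Thus a form of Mendelson's small-ball condition [16], so far used as a sufficient condition, is also necessary. Restricted eigenvalue conditions [4] are neither necessary nor sufficient.

The second contribution is the price of pivotality on a general design. We define a design impact factor $\mu_k$, which is a version of $\Lambda_k$ that accounts for approximation error. At confidence $1-e^{-\ell}$ and for any $q\ge1$, not knowing $\sigma_q$ adds the term

$$\sigma_q\,\mu_{s+\bar s}\,(\ell/n)^{1-1/q}$$

to the error at sparsity $s$, and no estimator avoids it (Corollary 1 and Theorem 2). This term is governed by the largest model entertained, even when the true model is small. The same factor determines the optimal rate with known scale when $\ell\ge s\log(p\vee n)$.

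The third contribution is an estimator that attains these bounds without knowing $s$, $q$ or $\sigma_q$. Its analysis rests on a self-normalized inequality for arbitrary independent errors (Lemma 2). For bounded, well-conditioned designs we give a polynomial-time version. We also give such a design on which this version has error $\sigma_2/\sqrt n$, while the square-root Lasso has error $\sigma_2/\sqrt{\log p}$.

Several tools are borrowed. Estimation by pairwise tests is due to Le Cam and Birgé [5]. Clipped instruments come from bounded-influence regression [10]. Trimming in proportion to $\ell$ follows [15], and the interpolation norm for Rademacher sums follows [18]. Hiding a mean in rare observations goes back to Bahadur and Savage [1], and it underlies the lower bounds for mean estimation in [8]. Here the rare observations are placed so that the remaining errors imitate a sparse regression function.

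*Notation.* For $a\in\mathbb R^n$, we write $\mathbb E_n[a]=n^{-1}\sum_ia_i$ and $\|a\|_{q,n}=(\mathbb E_n|a|^q)^{1/q}$. Products of vectors are entrywise. For coefficient vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the usual norms and $\|\cdot\|_0$ counts nonzero entries. We put $\operatorname{clip}_\mu(x)=(x\wedge\mu)\vee(-\mu)$ and $\bar p=p\vee n$. The letters $c,C$ denote positive numerical constants unless stated otherwise. Suprema over $\delta$ are restricted to $X\delta\ne0$, and an empty supremum is zero.

## 2. Setting and estimators

**Condition IE.** The design $X$ is fixed and has no zero column, $f\in\mathbb R^n$ is arbitrary, and $y=f+\varepsilon$ with independent $\varepsilon_1,\dots,\varepsilon_n$.

This condition is in force throughout. Centering and moments are assumed only where stated.

The estimator has three inputs: a maximal sparsity $\bar s$, an error probability $\alpha\in(0,1/4]$, and a number $\eta\in(0,1/4]$ that determines the constant in front of $c_s$. We set

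$$\ell=\log(1/\alpha),\qquad h=\lceil6\ell\rceil,$$

and assume $n>2h$.

### 2.1. Clipped instruments

Given $\delta$, let $u_\delta=X\delta/\|X\delta\|_{2,n}$, and let $\mu(\delta)$ be the smallest solution $\mu$ of

$$\mathbb E_n\big[(u_\delta^2/\eta^2)\wedge(\mu|u_\delta|)\big]=1.\tag{2.1}$$

A solution exists because the left side increases continuously from $0$ to $\eta^{-2}$. The instrument for the direction $\delta$ is $v_\delta=\operatorname{clip}_{\mu(\delta)}(u_\delta/\eta^2)$. Since $v_\delta^2\le v_\delta u_\delta/\eta^2$, it satisfies

$$\mathbb E_n[v_\delta u_\delta]=1,\qquad\|v_\delta\|_\infty\le\mu(\delta),\qquad\|v_\delta\|_{2,n}\le1/\eta.\tag{2.2}$$

Equivalently, $v_\delta=\mu(\delta)\operatorname{clip}_1(X\theta_\delta)$, where $\theta_\delta=\delta/\{\eta^2\mu(\delta)\|X\delta\|_{2,n}\}$.

Let $\Gamma$ be diagonal with entries $\max_i|x_{ij}|$. We measure the complexity of $\delta$ in two ways:

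$$d_0(\delta)=\|\delta\|_0,\qquad d_1(\delta)=\lceil\|\Gamma\theta_\delta\|_1^2\rceil,\qquad t_j(\delta)=\frac{d_j(\delta)\log\bar p+h}{n}.$$

With $\nu_0=1/\eta$ and $\nu_1=\mu(\delta)$, define two norms on $\mathbb R^n$ by

$$N_{\delta,j}(a)=\max\Big\{\mathbb E_n[wa]:\ \|w\|_\infty\le\mu(\delta),\ \|w\|_{2,n}\le\mu(\delta)\sqrt{t_j(\delta)},\ \|w\|_{1,n}\le\nu_j\sqrt{t_j(\delta)}\Big\}.\tag{2.3}$$

Applied to residuals, these norms serve as standard errors. They remain meaningful when the variance is infinite.

### 2.2. The tournament estimator

Let $a^\circ$ be the vector $a$ with its $h$ entries of largest magnitude set to zero. Let $\mathbb T_n[a]$ be $n^{-1}$ times the sum of the entries of $a$ other than the $h$ largest and the $h$ smallest. For a numerical constant $A$, define the threshold

$$\operatorname{thr}(\delta,a)=A\min\Big\{N_{\delta,j}(a^\circ):\ j\in\{0,1\},\ A\mu(\delta)\sqrt{t_j(\delta)}\le\tfrac12\Big\},\tag{2.4}$$

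with $\min\emptyset=\infty$. The proofs allow $A=6500$; we have not optimized constants.

Let $\mathcal B$ be a set of $\bar s$-sparse candidates, possibly data-dependent. Unless stated otherwise, it consists of all $\bar s$-sparse vectors. Order the candidates by sparsity, breaking ties lexicographically. For $\beta\prec\beta'$ and $\delta=\beta'-\beta$, we say that $\beta'$ *beats* $\beta$ if $X\delta\neq0$,

$$\|X\delta\|_{2,n}>\operatorname{thr}(\delta,y-X\beta)\quad\text{and}\quad\mathbb T_n[v_\delta(y-X\beta)]>\tfrac12\|X\delta\|_{2,n}.\tag{2.5}$$

Otherwise $\beta$ beats $\beta'$. Let $D(\beta)$ be the supremum of $\|X(\beta'-\beta)\|_{2,n}$ over the candidates $\beta'$ that beat $\beta$. The estimator is the vector $\hat f$ of least norm such that

$$\|\hat f-X\beta\|_{2,n}\le2D(\beta)\quad\text{for all }\beta\in\mathcal B.\tag{2.6}$$

These constraints are feasible, because $\|X(\beta-\beta')\|_{2,n}\le D(\beta)\vee D(\beta')$ for all pairs. If $\inf D>0$, any $X\beta$ with $D(\beta)\le2\inf D$ satisfies them. If $\inf D=0$, the limit of the fits along a minimizing sequence does.

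**Remark 1** (Known scale). For comparison we use a second version, which takes a number $\bar b\ge0$ and adds $4\mu(\delta)\bar b$ to (2.4). When $\sigma_q\le\sigma$ is known, we set $\bar b=\sigma(4h/n)^{1-1/q}$.

## 3. Finite-sample analysis

### 3.1. A new design impact factor

Define

$$\mu_k=\sup_{\|\delta\|_0\le k}\mu(\delta),\qquad\Lambda_k=\sup_{\|\delta\|_0\le k}\frac{\|X\delta\|_{2,n}}{\|X\delta\|_{1,n}}.$$

Neither quantity changes when regressors are rescaled or repeated. If $|X\delta|$ is the indicator of $m$ observations, then $\mu(\delta)=\sqrt{n/m}$. Thus $n/\mu_k^2$ measures how few observations can carry a $k$-sparse function.**Lemma 1** (Properties of the impact factor).

(i) *We have $1\le1/\|u_\delta\|_{1,n}\le\mu(\delta)\le\|u_\delta\|_\infty\le\sqrt n$. In particular, $\Lambda_k\le\mu_k$.*

(ii) *If $\eta\le1/\Lambda_k$, then $\mu_k\le2\Lambda_k$.*

(iii) *We can write $u_\delta=e+g$, where $\|e\|_{2,n}\le\eta$, $\|g\|_{2,n}\le 1$, $\|g\|_{1,n}\le1/\mu(\delta)$ and $\|g\|_0\le n/(\eta\mu(\delta))^2$.*

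### 3.2. Finite-sample bounds on the estimator

Define a truncation level and the *hidden bias* $b\in\mathbb R^n$ by

$$\tau=\inf\Big\{x\ge0:\sum_{i=1}^n\mathrm P(|\varepsilon_i|>x)\le4h\Big\},\qquad b_i=\mathrm E[\operatorname{clip}_\tau(\varepsilon_i)].\tag{3.1}$$

Errors beyond $\tau$ are too rare for the sample to reveal their law. The next lemma shows that, apart from $b$, the noise can be calibrated by its own observed size.

**Lemma 2** (Self-normalization without moments or symmetry). *With probability at least $1-\alpha/2$, for all $\delta$ and both $j\in\{0,1\}$,*

$$\big|\mathbb T_n[v_\delta\varepsilon]-\mathbb E_n[v_\delta b]\big|\le\frac A4N_{\delta,j}(\varepsilon^\circ).\tag{3.2}$$

**Theorem 1** (Finite-sample bound). *Suppose that (3.2) holds. Let $s\le\bar s$ and $j\in\{0,1\}$ satisfy*

$$A\mu(\delta)\sqrt{t_j(\delta)}\le\tfrac12\quad\text{whenever }\|\delta\|_0\le2s.\tag{3.3}$$

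*Then, for every $s$-sparse $\beta_0\in\mathcal B$,*

$$\|\hat f-f\|_{2,n}\le C\Big\{\frac{\|f-X\beta_0\|_{2,n}}{\eta}+\sup_{\|\delta\|_0\le2s}N_{\delta,j}(\varepsilon^\circ)+\min\Big(\frac{\|b\|_{2,n}}\eta,\ \mu_{s+\bar s}\|b\|_{1,n}\Big)\Big\}.\tag{3.4}$$

*For the version of Remark 1 with $\bar b\ge\|b\|_{1,n}$, the last term is replaced by $\mu_{2s}\bar b$.*

To express the bound in terms of moments, let

$$\psi_q(\mu,t)=\begin{cases}\mu\,t^{1-1/q},&1\le q\le2,\\ \eta^{-1}(\eta\mu)^{2/q}\,t^{1/2},&2\le q<\infty.\end{cases}$$

**Corollary 1** (Rates on an arbitrary design). *Let the errors be centered and let $1\le q<\infty$. With probability at least $1-\alpha$, for every $s\le\bar s$ such that $\mu_{2s}^2(s\log\bar p+\ell)\le cn$,*

$$\|\hat f-f\|_{2,n}\le C\Big\{\frac{c_s}\eta+\sigma_q\,\psi_q\Big(\mu_{2s},\frac{s\log\bar p+\ell}n\Big)+\sigma_q\,\mu_{s+\bar s}\Big(\frac\ell n\Big)^{1-1/q}\Big\}.\tag{3.5}$$

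*If $\sigma_q$ is known, the version of Remark 1 satisfies (3.5) without the last term.*

**Remark 2** (Two extreme cases). In the noiseless case with $c_s=0$, (3.5) gives exact recovery. With $q<2$, it covers infinite variance without the symmetry used for that case in [3]. The same estimator serves both cases.

### 3.3. Lower bounds for all estimators

**Theorem 2** (Lower bounds). *Let $1\le q<\infty$, $\sigma>0$ and $L\le1/(4\eta)$. The following hold for every design and every, possibly randomized, estimator $\tilde f$.*

(i) *(Known scale.) Let $s\ge1$. Suppose that $\|\tilde f-f\|_{2,n}\le Lc_s+\rho$ with probability at least $1-\alpha$, for all $f$ and all centered errors with $\sigma_q\le\sigma$. Then*

$$\rho\ge c\,\eta\,q^{-1}\sigma\,\psi_q(\mu_{2s},\ell/n).$$

(ii) *(Unknown scale.) Suppose that, for some finite $R$, we have $\|\tilde f-f\|_{2,n}\le Lc_{\bar s}+R\varsigma$ with probability at least $3/4$, for all $f$ and all $\varsigma>0$, when the errors are i.i.d. $N(0,\varsigma^2)$. Then, for each $0\le s\le\bar s$, there are an $f$ with $c_s=0$ and centered errors with $\sigma_q\le\sigma$ such that, with probability greater than $\alpha$,*

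$$\|\tilde f-f\|_{2,n}\ge\frac{\sigma}{40q}\,\mu_{s+\bar s}\Big(\frac\ell n\Big)^{1-1/q}.$$

*If the supposition is made only for $f$ with $c_{\bar s}=0$, the conclusion holds with $\Lambda_{s+\bar s}$ in place of $\mu_{s+\bar s}$.*

Part (ii) asks little of the estimator, since $R$ may depend on $n$ and $X$. It requires only that the estimator handle $\bar s$-sparse signals when the Gaussian noise is small.

**Remark 3** (Sharpness). Suppose that the growth condition of Corollary 1 holds at $\bar s$, and that $s\ge1$ and $\ell\ge s\log\bar p$. Up to factors depending on $\eta$ and $q$, the optimal remainder at sparsity $s$ is then

$$\sigma_q\psi_q(\mu_{2s},\ell/n)\ \text{ with known scale},\qquad\sigma_q\psi_q(\mu_{2s},\ell/n)+\sigma_q\mu_{s+\bar s}(\ell/n)^{1-1/q}\ \text{ without it}.$$

Two qualifications apply. First, the upper bound has the constant $C/\eta$ in front of $c_s$, whereas the lower bound covers constants up to $1/(4\eta)$. The match is therefore up to a numerical factor in $\eta$. Second, for smaller $\ell$ the last term of (3.5) remains unavoidable, but our upper and lower bounds for the middle term can differ by a factor of up to $\sqrt{s\log\bar p/\ell}$. Section 4 closes this gap for standard designs and $q\ge2$. We leave it open in general.

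### 3.4. A necessary and sufficient design condition

**Theorem 3** (Characterization of pivotal estimation). *Let $q\in[1,2]$. Consider the requirement that, for all $f$ and all centered errors, with probability at least $1-\alpha$,*

$$\|\hat f-f\|_{2,n}\le L\min_{0\le s\le\bar s}\Big\{c_s+\sigma_q\Big(\frac{\ell+s\log\bar p}n\Big)^{1-1/q}\Big\}.\tag{3.6}$$

(i) *If $\Lambda\ge\Lambda_{2\bar s}$ and $\Lambda^2(\bar s\log\bar p+\ell)\le cn$, the tournament estimator with $\eta=1/(4\Lambda)$ meets this requirement with $L=C\Lambda$.*

(ii) *If any estimator meets it, then $L\ge\Lambda_{\bar s}/80$.*

For $q=2$ and fixed $\alpha$, (3.6) is the benchmark (1.2). For example, if the rows of $X$ are centered Gaussian with an arbitrary, possibly singular, covariance, a standard net argument bounds $\Lambda_{2\bar s}$ by a constant with high probability once $\bar s\log\bar p\le cn$. Example W below shows that an orthogonal design can violate the condition.

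## 4. Analysis under primitive conditions

We now consider the designs usually assumed for the Lasso.

**Condition R.** For some $B\ge1$, we have $|x_{ij}|\le B$, $\|X\delta\|_{2,n}\le B\|\delta\|$ for all $2\bar s$-sparse $\delta$, and

$$\|\delta\|\le B\|X\delta\|_{2,n}+\frac{\|\delta\|_1}{8\sqrt{\bar s}}\quad\text{for all }\delta.$$

Moreover, $\alpha\ge1/\bar p$ and $\bar s\log\bar p\le c_0n$, where $c_0>0$ is a small constant depending on $B$ and $\eta$.

In this section, $C$ may depend on $B$ and $\eta$. The following algorithm replaces the search over all sparse vectors by $\bar s$ convex programs of the noise-blind type studied in [19]. It uses the seminorms

$$|a|_k=\inf_{w\in\mathbb R^n}\big\{\sqrt k\,\|n^{-1}X'(a-w)\|_\infty+\|w\|_{2,n}\big\}.$$

**Algorithm 1** (Polynomial-time version).

1. For each $k=1,\dots,\bar s$, minimize $\|\beta\|_1/\sqrt k+8B^2|y-X\beta|_k$.
2. Obtain $\tilde\beta_k$ by keeping the $k$ entries of largest magnitude of the minimizer.
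3. Compute (2.6) with $\mathcal B=\{0,\tilde\beta_1,\dots,\tilde\beta_{\bar s}\}$.

**Theorem 4** (Rates under Condition R). *Suppose that Condition R holds, the errors are centered and $q\ge2$.*

(i) *With probability at least $1-\alpha$, for all $1\le s\le\bar s$,*

$$\|\hat f-f\|_{2,n}\le C\Big\{c_s+\sigma_2\sqrt{\frac{s\log\bar p}n}+\sigma_q\,\mu_{s+\bar s}\Big(\frac\ell n\Big)^{1-1/q}\Big\}.\tag{4.1}$$

(ii) *The last term can be deleted if the errors are symmetric, or if they have equal variances, or if $\sigma_2$ is known and the version of Remark 1 is used.*

(iii) *Algorithm 1 satisfies the same bounds with probability at least $1-2\alpha$, with the middle term multiplied by $\alpha^{-1/2}$.*

When $\log(p/s)\gtrsim\log\bar p$, the middle term is unimprovable already for Gaussian errors [22]. The last term is unimprovable by Theorem 2(ii), in the sense of Remark 3. Thus (4.1) gives the optimal pivotal rate for each individual design in this class.

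**Example W** (An orthogonal design). Let $n=p$ be a power of two and let $X$ be the Walsh–Hadamard matrix, so that Condition R holds with $B=1$. If $k$ is a power of two, the indicator of a subgroup of index $k$ is a combination of $k$ columns. Also, $\|u_\delta\|_\infty\le\sqrt k$ for all $k$-sparse $\delta$. By Lemma 1, for every $k\le n$ and every $\eta$,

$$\sqrt{k/2}\le\Lambda_k\le\mu_k\le\sqrt k.$$

For fixed $\alpha$ and $q\ge2$, and for $1\le s\le\bar s\wedge\sqrt n$, the optimal pivotal squared error is therefore of order

$$\sigma_q^2\Big\{\frac{s\log n}n+\frac{\bar s}{n^{2-2/q}}\Big\}.$$

Adaptation is free exactly when $\bar s\lesssim n^{1-2/q}\log n$. For $q=2$, $s=1$ and $\bar s\asymp n/\log n$, the optimal error is $\sigma_2/\sqrt{\log n}$. By Theorem 4(ii), it drops to $\sigma_2\sqrt{\log n/n}$ once any one of unknown scale, heteroscedasticity and skewness is removed.

This does not conflict with Theorem 7 of [3]. The errors in our lower bound owe their variance to rare values, so they violate the bound on $\sigma_q/\sigma_2$ assumed there. The example shows that no estimator can dispense with every assumption of that kind.

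**Example L** (Suboptimality of the square-root Lasso). Let $p\ge n$, $\log p=o(n)$ and $\alpha$ be fixed. Let $\lambda\asymp\sqrt{n\log p}$ be the penalty level of [3], and put $m=\lceil4\lambda^2/n\rceil$. Take the first $m$ rows of $X$ equal to $(1,\dots,1)$, and fill the other rows with independent signs. With probability tending to one, this design satisfies Condition R with $\bar s\asymp n/\log p$, and $\Lambda_{2\bar s}$ is bounded.

At $f=0$, Algorithm 1 with a small fixed $\eta$ has error at most $C\sigma_2/\sqrt n$, with probability $1-\alpha$, for all centered errors. For some centered errors, the square-root Lasso has error at least $c\sigma_2/\sqrt{\log p}$ with probability at least $1/2$.

## 5. An application to adaptive estimation over Sobolev balls

The obstruction also appears in classical smoothing. Let $z_i=i/n$. For an integer $\gamma\ge1$, let $\mathcal S(\gamma)$ be the set of 1-periodic functions with $\int_0^1f^2+\int_0^1(f^{(\gamma)})^2\le1$. For Gaussian errors of unknown variance, one estimator can attain the rate $n^{-\gamma/(2\gamma+1)}$ on all these classes simultaneously.

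**Theorem 5** (No adaptation under finite variance). *Let $n^{-\gamma/(2\gamma+1)}\le\rho_n\to0$. Suppose that $\|\tilde f-f\|_{2,n}\le\rho_n$ with probability at least $3/4$, for every $f\in\mathcal S(\gamma)$, when the errors are standard Gaussian. Then, for large $n$, there are centered errors with*

$$\sigma_2^2\le C_\gamma\,n\rho_n^{2+1/\gamma}$$

*under which, at $f=0$, we have $\|\tilde f-f\|_{2,n}\ge\rho_n$ with probability at least $1/2$.*

If $\rho_n$ is a constant multiple of the minimax rate, these errors have bounded average variance. Hence an estimator that is rate-optimal on one Sobolev ball cannot be rate-optimal on a smoother ball for all error sequences of bounded average variance. This remains so even if the constants may depend arbitrarily on the variance bound.

## Appendix A: Proofs of Section 3

**Proof of Lemma 1.** Write $u=u_\delta$ and $\mu=\mu(\delta)$. Equation (2.1) gives $1\le\mu\|u\|_{1,n}$. Its left side is at least $\mathbb E_n[u^2]=1$ when evaluated at $\|u\|_\infty$. This proves (i).

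For $x\ge0$ and $M>0$, we have $(x^2/\eta^2)\wedge(Mx)\ge Mx-M^2\eta^2/4$. At $M=2\Lambda_k$, the left side of (2.1) is therefore at least $2-\Lambda_k^2\eta^2\ge1$. This proves (ii).

For (iii), take $g=u1\{|u|>\eta^2\mu\}$. Then (2.1) reads $\|e\|_{2,n}^2/\eta^2+\mu\|g\|_{1,n}=1$. Finally, $\|g\|_{1,n}\ge\eta^2\mu\|g\|_0/n$. ∎

**Preliminaries.** A *symmetric norm* is a norm invariant under permutations and sign changes. Such a norm is monotone in the absolute values of the entries. Each $N_{\delta,j}$ is symmetric, and so is

$$J_t(a):=\max\{\mathbb E_n[wa]:\|w\|_\infty\le1,\ \|w\|_{2,n}\le\sqrt t\}=\min_{a=a'+a''}\{\|a'\|_{1,n}+\sqrt t\|a''\|_{2,n}\}.\tag{A.1}$$

The equality is convex duality. Write $N=N_{\delta,j}$, $v=v_\delta$, $\mu=\mu(\delta)$ and $t=t_j(\delta)$. If $w$ is feasible in (A.1), then $wv$ is feasible in (2.3), by (2.2). Since $t\ge h/n$, this gives

$$\max_{|I|\le h}\frac1n\sum_{i\in I}|v_ia_i|\le J_t(va)\le N(a)\le\mu\sqrt t\,\|a\|_{2,n}.\tag{A.2}$$

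For $j=1$, the third constraint in (2.3) is redundant, so $N=\mu J_t$. Since $N(a^\circ)=\min_{\|o\|_0\le h}N(a-o)$, we also have

$$|N((a+w)^\circ)-N(a^\circ)|\le\mu\sqrt t\,\|w\|_{2,n}.\tag{A.3}$$

For any symmetric norm $N$ and any integer $M\ge0$,

$$\#\{i:|a_i'|>x\}\le M\,\#\{i:|a_i|>x\}\ \text{ for all }x\ge0\quad\Longrightarrow\quad N(a')\le MN(a).\tag{A.4}$$

Indeed, the $(M(i-1)+1)$th largest entry of $|a'|$ is then at most the $i$th largest entry of $|a|$. So $a'$ is a sum of $M$ vectors, each dominated by a rearrangement of $|a|$.

We need two facts about $\mathbb T_n$. The map $z\mapsto\mathbb T_n[a+zw]$ is continuous and piecewise linear, with slopes $n^{-1}\sum_{i\in I}w_i$ where $|I|=n-2h$. Integrating over $z\in[0,1]$ gives

$$\mathbb T_n[a+w]-\mathbb T_n[a]=\mathbb E_n[\vartheta w]\quad\text{for some }\vartheta\in[0,1]^n\text{ with }\textstyle\sum_i(1-\vartheta_i)=2h.\tag{A.5}$$

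If $a'$ and $a$ differ in at most $h$ entries, their order statistics satisfy $a_{(i-h)}\le a'_{(i)}\le a_{(i+h)}$ for $h<i\le n-h$. Summing over these $i$ gives

$$|\mathbb T_n[a']-\mathbb E_n[a]|\le\max_{|I|=2h}\frac1n\sum_{i\in I}|a_i|.\tag{A.6}$$

**Proof of Lemma 2.** Note that $h\ge9$ and $n>18$. We use the Hoeffding, Chernoff and bounded differences inequalities [6].

*Step 1 (Random signs).* Let $\omega$ be a vector of independent signs and let $a\in\mathbb R^n$ be fixed. We claim that, with probability at least $1-e^{-h}$,

$$|\mathbb E_n[\omega v_\delta a]|\le9N_{\delta,j}(a)\quad\text{for all }\delta\text{ and }j.\tag{A.7}$$

Fix $k\ge1$ and put $t=(k\log\bar p+h)/n$. It suffices to bound by $\bar p^{-k}e^{-h}$, for each $j$, the probability that (A.7) fails for some $\delta$ with $d_j(\delta)=k$.

For $j=0$, consider the set $\{\operatorname{clip}_1(X\theta):\|\theta\|_0\le k\}$. There are at most $p^k$ supports. For each support, the $2n$ hyperplanes $x_i'\theta=\pm1$ divide $\mathbb R^k$ into at most $(4n+1)^k$ faces. On each face, $\operatorname{clip}_1(X\theta)$ lies in the intersection of $[-1,1]^n$ with an affine space of dimension at most $k$. By the volume bound, this intersection has a $1/n$-net in $\|\cdot\|_\infty$ with at most $(4n+1)^k$ points. So the whole set has a $1/n$-net with at most $\bar p^{5k}$ points.

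For a net point $\phi$, apply Hoeffding's inequality to the second part of the optimal splitting of $\phi a$ in (A.1). This gives $|\mathbb E_n[\omega\phi a]|\le4J_t(\phi a)$ except with probability $2e^{-8nt}$. The union over the net has probability at most $\bar p^{-k}e^{-h}$.

Given $\delta$, choose a net point with $\|v_\delta-\mu(\delta)\phi\|_\infty\le\mu(\delta)/n\le n^{-1/2}$. Since $J_t\le\|\cdot\|_{1,n}$,

$$|\mathbb E_n[\omega v_\delta a]|\le4J_t(v_\delta a)+5n^{-1/2}\|a\|_{1,n}\le9N_{\delta,0}(a).$$

The last step uses (A.2) and the feasibility of $w=n^{-1/2}\operatorname{sign}(a)$ in (2.3).

For $j=1$, let $a=a'+a''$ be the optimal splitting for $J_t(a)$, and put

$$Z=\sup_{\|\Gamma\theta\|_1\le\sqrt k}\big|\mathbb E_n[\omega\operatorname{clip}_1(X\theta)a'']\big|.$$

The contraction inequality [12, Theorem 4.12] removes the clipping at the cost of a factor 2. Hence

$$\mathrm EZ\le2\sqrt k\,\mathrm E\|n^{-1}\Gamma^{-1}X'(\omega a'')\|_\infty\le2\sqrt{2k\log(2p)/n}\,\|a''\|_{2,n}\le4\sqrt t\,\|a''\|_{2,n}.$$

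Changing $\omega_i$ changes $Z$ by at most $2|a_i''|/n$. Therefore $Z\le\mathrm EZ+\sqrt{2t}\|a''\|_{2,n}$, except with probability $e^{-nt}=\bar p^{-k}e^{-h}$. Adding the contribution of $a'$, we obtain $|\mathbb E_n[\omega v_\delta a]|\le6\mu(\delta)J_t(a)=6N_{\delta,1}(a)$. This proves (A.7).

*Step 2 (Counts of large errors).* Let $m(x)=\sum_i\mathrm P(|\varepsilon_i|>x)$ and $\hat m(x)=\#\{i:|\varepsilon_i|>x\}$. By (3.1), $m(\tau)\le4h$, and $m(x)>4h$ for $0\le x<\tau$. Partition $[0,\tau)$ into the intervals

$$I_k=\{x\in[0,\tau):4h2^k<m(x)\le8h2^k\},\qquad k\ge0.$$

For nonempty $I_k$, monotonicity shows that $\inf_{I_k}\hat m$ and $\sup_{I_k}\hat m$ are sums of independent Bernoulli variables with means in $[4h2^k,8h2^k]$. Chernoff's inequalities give

$$\mathrm P\big(\inf_{I_k}\hat m<2h2^k\big)\le e^{-h2^k/2},\qquad\mathrm P(\hat m(\tau)>8h)\le e^{-4h/3}.$$

Thus, on an event $\mathcal E$ of probability at least $1-3e^{-h/2}$,

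$$\hat m(\tau)\le8h,\qquad\hat m(x)\ge(2h)\vee\frac{m(x)}4\quad\text{for all }0\le x<\tau.\tag{A.8}$$

Bounding the deviation of each $\sup_{I_k}\hat m$ by its standard deviation, we find that $W=\sup_{0\le x<\tau}\hat m(x)/m(x)$ satisfies

$$\mathrm EW\le2+\sum_{k\ge0}\frac{\sqrt{8h2^k}}{4h2^k}\le3.$$

Let $\bar\varepsilon=\operatorname{clip}_\tau(\varepsilon)$. Let $(\bar\varepsilon',W')$ be an independent copy of $(\bar\varepsilon,W)$, and write $\mathrm E'$ for expectation over the copy. On $\mathcal E$, apply (A.4) with $M=\lceil4W'\rceil$ and with $M=2$. For every symmetric norm $N$, this gives

$$\mathrm E'N(\bar\varepsilon')\le13N(\bar\varepsilon),\qquad N(\bar\varepsilon)\le2N(\varepsilon^\circ).\tag{A.9}$$

*Step 3 (Removal of symmetry).* We adapt the symmetrization argument for probabilities [23, Section 2.3]. Consider an outcome in $\mathcal E$ for which some pair $(\delta,j)$, with $v=v_\delta$ and $N=N_{\delta,j}$, satisfies

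$$|\mathbb E_n[v(\bar\varepsilon-b)]|>789N(\bar\varepsilon).\tag{A.10}$$

Fix this outcome and this pair. Symmetrization, (A.1) and (A.2) give

$$\mathrm E'|\mathbb E_n[v(\bar\varepsilon'-b)]|\le2\mathrm E'J_{1/n}(v\bar\varepsilon')\le2\mathrm E'N(\bar\varepsilon').$$

By (A.9) and Markov's inequality, with probability at least $1/2$ over the copy,

$$|\mathbb E_n[v(\bar\varepsilon'-b)]|+N(\bar\varepsilon')\le78N(\bar\varepsilon).$$

In that case,

$$|\mathbb E_n[v(\bar\varepsilon-\bar\varepsilon')]|>711N(\bar\varepsilon)\ge9N(\bar\varepsilon-\bar\varepsilon').$$

The entries of $\bar\varepsilon-\bar\varepsilon'$ are independent and symmetric. By Step 1, the last display holds for some pair with probability at most $e^{-h}$. Hence the probability that $\mathcal E$ occurs and (A.10) holds for some pair is at most $2e^{-h}$.

*Step 4 (Trimming).* By (A.6) and (A.2),

$$|\mathbb T_n[v\varepsilon]-\mathbb E_n[v\varepsilon^\circ]|\le2N(\varepsilon^\circ).$$

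On $\mathcal E$, the vectors $\varepsilon^\circ$ and $\bar\varepsilon$ differ in at most $9h$ entries. So (A.2) and (A.9) give

$$|\mathbb E_n[v(\varepsilon^\circ-\bar\varepsilon)]|\le9N(\varepsilon^\circ-\bar\varepsilon)\le27N(\varepsilon^\circ).$$

Together with Step 3 and (A.9), the left side of (3.2) is at most $(2+27+1578)N(\varepsilon^\circ)\le(A/4)N(\varepsilon^\circ)$. The total failure probability is at most $5e^{-h/2}\le5\alpha^3\le\alpha/2$. ∎

**Proof of Theorem 1.** Put $r=f-X\beta_0$, and let $\pi$ be the minimum appearing in (3.4). By (2.2), $|\mathbb E_n[v_\delta b]|\le\pi$ for all $(s+\bar s)$-sparse $\delta$. For such $\delta$ and either $j'\in\{0,1\}$, (3.2) and (A.5) give

$$|\mathbb T_n[v_\delta(\varepsilon+r)]|\le\frac A4N_{\delta,j'}(\varepsilon^\circ)+\pi+\frac{\|r\|_{2,n}}\eta.\tag{A.11}$$

By (2.6), it suffices to bound $D(\beta_0)$. Let $\beta$ beat $\beta_0$, and suppose that $\Delta=\|X(\beta-\beta_0)\|_{2,n}>0$.

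*Case 1: $\beta_0\prec\beta$.* Put $\delta=\beta-\beta_0$. Both inequalities in (2.5) hold, with residual $\varepsilon+r$. Let $j'$ attain the minimum in (2.4). The first inequality and (A.3) give

$$AN_{\delta,j'}(\varepsilon^\circ)\le\Delta+\|r\|_{2,n}/2.$$

The second inequality and (A.11) then give

$$\frac\Delta2\le\frac\Delta4+\frac{\|r\|_{2,n}}8+\pi+\frac{\|r\|_{2,n}}\eta.$$

Hence $\Delta\le4\pi+5\|r\|_{2,n}/\eta$.

*Case 2: $\beta\prec\beta_0$.* Now $\delta=\beta_0-\beta$ is $2s$-sparse, so (3.3) applies. The residual is $\varepsilon+r+X\delta$, and one of the inequalities in (2.5) fails. If the first fails, then by (A.3),

$$\Delta\le AN_{\delta,j}(\varepsilon^\circ)+\tfrac12(\|r\|_{2,n}+\Delta).$$

If the second fails, then by (A.5), (2.2) and the Cauchy–Schwarz inequality,

$$\frac\Delta2\ge\mathbb T_n[v_\delta(\varepsilon+r)]+\Delta\Big(1-\mu(\delta)\sqrt{2h/n}\Big).$$

Here $\mu(\delta)\sqrt{2h/n}\le1/4$ by (3.3), so $\Delta/4$ is at most the right side of (A.11) with $j'=j$. In all cases, $\Delta$ is bounded by the right side of (3.4).

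For the version of Remark 1, use $\mu(\delta)\bar b$ in place of $\pi$ in (A.11). In Case 1, the enlarged threshold gives $AN_{\delta,j'}(\varepsilon^\circ)+4\mu(\delta)\bar b\le\Delta+\|r\|_{2,n}/2$. The bias is absorbed, and $\Delta\le5\|r\|_{2,n}/\eta$. In Case 2, the additional terms are at most $C\mu_{2s}\bar b$. ∎

**Proof of Corollary 1.** We may assume $0<\sigma_q<\infty$. Centering gives $|b_i|\le\mathrm E[|\varepsilon_i|1\{|\varepsilon_i|>\tau\}]$. By Hölder's inequality and (3.1),

$$\|b\|_{1,n}\le\sigma_q(4h/n)^{1-1/q}.\tag{A.12}$$

Let $x_0^q=6n\sigma_q^q/h$ and $Y=\sum_i\{(|\varepsilon_i|/x_0)^q\wedge1\}$. Since $\mathrm EY\le h/6$, Chernoff's inequality gives $\mathrm P(Y\ge h)\le2^{-h}\le\alpha/2$. If $Y<h$, all errors exceeding $x_0$ are removed in $\varepsilon^\circ$, and so

$$\|\varepsilon^\circ\|_{q,n}\le(hx_0^q/n)^{1/q}\le6\sigma_q.\tag{A.13}$$

Every $w$ feasible in (2.3) for $j=0$ satisfies $\|w\|_{q/(q-1),n}\le\psi_q(\mu(\delta),t_0(\delta))$. For $q\le2$, this follows by interpolating the first two constraints, and for $q\ge2$, by interpolating the last two. Therefore

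$$N_{\delta,0}(\varepsilon^\circ)\le6\sigma_q\,\psi_q(\mu(\delta),t_0(\delta)).$$

For $2s$-sparse $\delta$, we have $t_0(\delta)\le7(s\log\bar p+\ell)/n$. So (3.3) holds with $j=0$, and Theorem 1 gives (3.5).

With known scale, the remaining term is $\sigma_q\mu_{2s}(4h/n)^{1-1/q}$. It is dominated by the middle term of (3.5). For $q\le2$ this is immediate. For $q>2$, use $\mu t^{1-1/q}=\mu^{2/q}t^{1/2}(\mu^2t)^{1/2-1/q}$ and the growth condition. ∎

The lower bounds use the following construction.

**Lemma 3** (Centered errors that imitate a given vector). *For every $g\in\mathbb R^n$ and $\kappa>0$, there are independent centered errors $\xi_i$ with $\mathrm P(\xi=g)\ge e^{-\kappa}$ and, for all $q\ge1$,*

$$\sigma_q(\xi)\le2q\,\|g\|_{1,n}(n/\kappa)^{1-1/q}.$$

*Proof.* We may assume $g\ne0$. Let $H=n\|g\|_{1,n}/\kappa$ and $a_i=|g_i|/H$, so that $\sum_ia_i=\kappa$. Set $\xi_i=g_i$ with probability $e^{-a_i}$, and $\xi_i=-g_i/(e^{a_i}-1)$ otherwise. Then $\mathrm E\xi_i=0$ and $\mathrm P(\xi=g)=e^{-\kappa}$. The second value has magnitude at most $H$ and probability at most $a_i$. Hence

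$$\mathrm E|\xi_i|^q\le H^q(a_i^qe^{-a_i}+a_i)\le H^qa_i(q^{q-1}+1)\le(2qH)^qa_i.$$

Averaging over $i$ proves the claim. ∎

**Proof of Theorem 2.** Let $s'=s$ in part (i) and $s'=\bar s$ in part (ii). Choose $\delta=\beta_1-\beta_0$ such that

$$\|\beta_0\|_0\le s,\qquad\|\beta_1\|_0\le s',\qquad\|X\delta\|_{2,n}=1,\qquad\mu:=\mu(\delta)\ge\mu_{s+s'}/2.$$

Write $X\delta=e+g$ as in Lemma 1(iii). For $\theta>0$, put $f_0=\theta X\beta_0$ and $f_1=f_0+\theta g$. Then

$$c_s(f_0)=0,\qquad Lc_{s'}(f_1)\le L\eta\theta\le\theta/4,\qquad\|f_1-f_0\|_{2,n}\ge3\theta/4.\tag{A.14}$$

Let $\theta_*=\sigma\mu(\ell/n)^{1-1/q}/(5q)$. Lemma 3, applied to $\theta_*g$ with $\kappa=\ell/2$, gives errors $\xi$ with $\sigma_q(\xi)\le4\sigma/5$ and $\mathrm P(\xi=\theta_*g)\ge\sqrt\alpha$.

*Part (ii).* Take $\theta=\theta_*$. Let $Z$ be a standard Gaussian vector independent of $\xi$. Choose $\varsigma>0$ so small that $R\varsigma\le\theta/4$ and $\sigma_q(\xi+\varsigma Z)\le\sigma$. On the data $f_1+\varsigma Z$, with probability at least $3/4$, the estimator is within $\theta/2$ of $f_1$, and hence at distance at least $\theta/4$ from $f_0$.

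Now let the regression function be $f_0$ and the errors be $\xi+\varsigma Z$. Conditionally on $\xi=\theta g$, the data equal $f_1+\varsigma Z$. So the error is at least $\theta_*/4$ with probability at least $\frac34\sqrt\alpha>\alpha$, as claimed. For the last assertion, choose $\delta$ with $1/\|X\delta\|_{1,n}\ge\Lambda_{s+\bar s}/2$, and repeat the argument with $e=0$, $g=X\delta$ and $\mu=1/\|g\|_{1,n}$.

*Part (i).* If $\rho<\theta/4$, then by (A.14) the two balls in which $\tilde f$ must lie under $f_0$ and under $f_1$ are disjoint.

For $q\le2$, take $\theta=\theta_*$, and compare $f_1$ with zero errors to $f_0$ with errors $\xi$. As above, the guarantee would fail under $f_0$ with probability greater than $\alpha$. Hence $\rho\ge\theta_*/4$.

For $q>2$, let $S$ be the support of $g$. Use errors that vanish off $S$ and are $N(0,\varsigma^2)$ on $S$, where

$$\varsigma=\sigma q^{-1/2}(n/|S|)^{1/q}\ge\sigma q^{-1/2}(\eta\mu)^{2/q}.$$

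These errors have $\sigma_q\le\sigma$. With $\theta=\varsigma\sqrt{\ell/n}$, the two Gaussian laws have means at standardized distance at most $\sqrt\ell$. Every test between them has an error probability of at least $\Phi(-\sqrt\ell/2)$, where $\Phi$ is the standard normal distribution function. This exceeds $e^{-\ell}$ for $\ell\ge\log4$. Hence $\rho\ge\theta/4$. ∎

**Proof of Theorem 3.** In (i), Lemma 1(ii) gives $\mu_{2\bar s}\le2\Lambda$. Each term of (3.5) is then at most $C\Lambda$ times the expression in braces in (3.6).

In (ii), the requirement implies the supposition of Theorem 2(ii) for all $f$ with $c_{\bar s}=0$. Apply the last assertion of that theorem with $s=0$, and compare it with (3.6) at $f=0$. This gives $L\ge\Lambda_{\bar s}/(40q)$. ∎

## Appendix B: Proofs of Section 4

**Proof of Theorem 4.** *Part (i).* For $2s$-sparse $\delta$, Condition R gives $\|\delta\|\le2B\|X\delta\|_{2,n}$. Lemma 1(i) gives $\|\Gamma\theta_\delta\|_1\ge\|X\theta_\delta\|_\infty\ge1$. Therefore

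$$\mu(\delta)^2\le\mu(\delta)^2d_1(\delta)\le\frac{2\|\Gamma\delta\|_1^2}{\eta^4\|X\delta\|_{2,n}^2}\le\frac{16B^4s}{\eta^4}.\tag{B.1}$$

Since $h\le7\log\bar p$, we obtain $\mu(\delta)^2t_1(\delta)\le Cs\log\bar p/n$. So (3.3) holds with $j=1$ if $c_0$ is small. By (A.2), and by (A.13) with $q=2$,

$$N_{\delta,1}(\varepsilon^\circ)\le C\sigma_2\sqrt{s\log\bar p/n}.$$

Theorem 1 and (A.12) now give (4.1).

*Part (ii).* Symmetric errors have $b=0$. With equal variances, $b_i^2\le\sigma_2^2\,\mathrm P(|\varepsilon_i|>\tau)$, so $\|b\|_{2,n}\le\sigma_2\sqrt{4h/n}$. With known scale, (B.1) gives $\mu_{2s}\bar b\le C\sigma_2\sqrt{sh/n}$. In each case, the last term in Theorem 1 is dominated by the middle term of (4.1).

*Part (iii).* For any $\delta$ and $w$,

$$\|X\delta\|_{2,n}^2\le\|n^{-1}X'(X\delta-w)\|_\infty\|\delta\|_1+\|w\|_{2,n}\|X\delta\|_{2,n}.$$

Hence $\|X\delta\|_{2,n}^2\le|X\delta|_s\max\{\|\delta\|_1/\sqrt s,\|X\delta\|_{2,n}\}$. It follows that $\|X\delta\|_{2,n}\le2B|X\delta|_s+\|\delta\|_1/(8B\sqrt s)$. Combined with Condition R, this gives

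$$4\|\delta\|\le8B^2|X\delta|_s+\|\delta\|_1/\sqrt s.\tag{B.2}$$

Let $\beta_0$ attain $c_s$, let $\beta_0+\delta$ be the minimizer in Algorithm 1 for $k=s$, and put $\rho=|y-X\beta_0|_s$. We have $\|\beta_0+\delta\|_1-\|\beta_0\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|$. Optimality therefore implies

$$\|\delta\|_1/\sqrt s-2\|\delta\|+8B^2(|X\delta|_s-2\rho)\le0.$$

By (B.2), $\|\delta\|\le8B^2\rho$. Keeping the $s$ largest entries at most doubles the distance to $\beta_0$. Thus

$$\|X\tilde\beta_s-f\|_{2,n}\le c_s+16B^3\rho,\qquad\rho\le c_s+\sqrt s\,\|n^{-1}X'\varepsilon\|_\infty.$$

Nemirovski's inequality [9] gives $\mathrm E\|n^{-1}X'\varepsilon\|_\infty^2\le CB^2\sigma_2^2\log\bar p/n$. Apply Markov's inequality, and then Theorem 1 with the candidate $\tilde\beta_s$. ∎

**Verification of Example L.** Standard bounds for sub-Gaussian matrices [24] show that, when $\bar s\log p\le cn$, the random rows satisfy the inequalities of Condition R with high probability. They also give $\|X\delta\|_{1,n}\ge c\|\delta\|$ for all $2\bar s$-sparse $\delta$. For such $\delta$, the first $m$ rows add at most $\sqrt{2\bar sm/n}\,\|\delta\|$ to $\|X\delta\|_{2,n}$. Hence Condition R holds and $\Lambda_{2\bar s}$ is bounded. The bound for Algorithm 1 follows from Theorem 1 with $s=0$, Lemma 1(ii) and (A.12).

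Let $g$ be the indicator of the first $m$ rows. All penalty loadings of [3] equal one on this design. When $y=g$, the square-root Lasso $\hat\beta$ therefore minimizes

$$\|g-X\beta\|_{2,n}+(\lambda/n)\|\beta\|_1,\qquad\text{where }\lambda/n\le\tfrac12\|g\|_{2,n}.$$

At $\beta=p^{-1}(1,\dots,1)'$, the expectation of $\|g-X\beta\|_{2,n}^2$ over the design is at most $1/p$. So, with probability at least $1-16/m$, the objective at this point is at most $\frac34\|g\|_{2,n}$. This forces $\|X\hat\beta\|_{2,n}\ge\frac14\|g\|_{2,n}$.

Lemma 3 with $\kappa=1/2$ gives centered errors that equal $g$ with probability greater than $1/2$ and satisfy $\sigma_2\le C\sqrt n\|g\|_{1,n}=C\sqrt m\|g\|_{2,n}$. Since $m\asymp\log p$, the claim follows. ∎

## Appendix C: Proof for Section 5

**Proof of Theorem 5.** Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi^2+\int(\varphi^{(\gamma)})^2\le1$. Define $w$ by $w^\gamma=3\rho_n/\|\varphi\|_{L_2}$. Then $w\to0$ and $nw\to\infty$.

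For large $n$, the periodic extension of $g(z)=w^{\gamma-1/2}\varphi(z/w)$ belongs to $\mathcal S(\gamma)$. By convergence of Riemann sums,

$$\|g\|_{2,n}\ge2\rho_n,\qquad\|g\|_{1,n}\le C_\gamma\rho_n^{1+1/(2\gamma)}.$$

Take $\xi$ from Lemma 3 with $\kappa=1/4$, and let the errors be $\xi+Z$, where $Z$ is standard Gaussian and independent of $\xi$. Then

$$\sigma_2^2\le1+64n\|g\|_{1,n}^2\le C_\gamma n\rho_n^{2+1/\gamma}.$$

At $f=0$ and conditionally on $\xi=g$, the data equal $g+Z$. So, with probability at least $\frac34e^{-1/4}>\frac12$, the estimator is within $\rho_n$ of $g$, and hence at distance at least $\rho_n$ from zero. ∎

## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[2] Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* **37** 630–672.

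[3] Belloni, A., Chernozhukov, V. and Wang, L. (2014). Pivotal estimation via square-root Lasso in nonparametric regression. *Ann. Statist.* **42** 757–788.

[4] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37** 1705–1732.

[5] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[7] Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49** 1347–1377.

[8] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

[9] Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* **117** 138–160.

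[10] Krasker, W. S. and Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *J. Amer. Statist. Assoc.* **77** 595–604.

[11] Lecué, G. and Lerasle, M. (2019). Learning from MOM's principles: Le Cam's approach. *Stochastic Process. Appl.* **129** 4385–4410.

[12] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[13] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[14] Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* **22** 925–965.

[15] Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* **49** 393–410.

[16] Mendelson, S. (2015). Learning without concentration. *J. ACM* **62** Art. 21.

[17] Minsker, S., Ndaoud, M. and Wang, L. (2022). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.

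[18] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109** 517–522.

[19] Petersen, H. B. and Jung, P. (2020). Robust instance-optimal recovery of sparse signals at unknown noise levels. arXiv:2008.08385.

[20] Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115** 254–265.

[21] Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

[22] Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57** 6976–6994.

[23] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[24] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

[25] Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6** 38–90.
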